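# Matching upper and lower bounds for finite-sum nonconvex-PŁ minimax optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many component gradients are needed to solve a minimax problem whose objective is an average of $n$ functions, each $L$-smooth. The average satisfies the Polyak–Łojasiewicz (PŁ) condition in the maximizing variable, with condition number $\kappa_2$, and the initial gap is $\Delta$. For small $\varepsilon$, finding an $\varepsilon$-stationary point of the primal function takes $\Theta(\sqrt n\,\kappa_2L\Delta\varepsilon^{-2})$ queries. If the primal function is also PŁ, with condition number $\kappa_1$, and $n\lesssim\kappa_1^2\kappa_2^2$, then reaching a small error $\varepsilon^2$ takes $\Theta(\sqrt n\,\kappa_1\kappa_2\log(\Delta/\varepsilon^2))$ queries. For $n\le\min\{\kappa_1,\kappa_2\}^2$, the same complexity holds for the smaller class of two-sided PŁ objectives. The lower bounds apply to all randomized algorithms. They use high dimension and condition numbers above an absolute constant, and they place no bound on the variance of the components.

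## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x;y):=\frac1n\sum_{i=1}^n f_i(x;y)\tag{1}$$

without convexity or concavity. Cho and Yun (2023) analyzed stochastic gradient descent-ascent with random reshuffling (SGDA-RR) on two classes of such problems. In the *nonconvex-PŁ* class, $-f(x;\cdot)$ is PŁ. In the *PŁ($\Phi$)-PŁ* class, the primal function $\Phi(x)=\max_yf(x;y)$ is PŁ as well. The latter class contains the *two-sided PŁ* objectives of Yang et al. (2020).

Shuffling improves on independent sampling for these problems, and variance reduction improves the rates again (Chen et al., 2022). These results leave open how much more can be gained. The lower bound of Cho and Yun concerns one algorithm, full-batch gradient descent-ascent. The lower bound of Pan and Li (2026) concerns deterministic algorithms and has no finite-sum structure. We therefore ask:

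> *How many component gradients does the best algorithm need for (1) under PŁ conditions, whatever its sampling scheme, step sizes or memory?*

### 1.1 Summary of our contributions

Let $\kappa_1,\kappa_2$ exceed an absolute constant, and let $\varepsilon$ be below the thresholds stated in Section 3.

- **Nonconvex-PŁ.** Every randomized algorithm needs $\Omega(n+\sqrt n\,\kappa_2L\Delta\varepsilon^{-2})$ queries (Theorem 1).
- **PŁ($\Phi$)-PŁ.** If $n\lesssim\kappa_1^2\kappa_2^2$, it needs $\Omega(\sqrt n\,\kappa_1\kappa_2\log(\Delta/\varepsilon^2))$ queries (Theorem 1).
- **Two-sided PŁ.** If $n\le\min\{\kappa_1,\kappa_2\}^2$, the same bound holds even when both players' problems are PŁ (Theorem 2).
- **Upper bounds.** A variance-reduced smoothed method attains these bounds, up to an additive term that does not depend on $\varepsilon$ (Theorem 3).

The lower bounds hold when every component is $L$-smooth, as Cho and Yun assume. The upper bounds need only mean-squared smoothness. Hence the two smoothness models have the same complexity in these regimes.

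## 2 Problem setup

### 2.1 Notation

We write $z=(x;y)$ and $t_+=\max\{t,0\}$. The partial gradients in $x$ and $y$ are $\nabla_1$ and $\nabla_2$. The symbols $O,\Omega,\Theta,\lesssim$ hide absolute constants only. A function $h$ is $\mu$-PŁ if it attains its minimum $h^*$ and $\|\nabla h\|^2\ge2\mu(h-h^*)$.

### 2.2 Assumptions and definitions

**Assumption 1 (Component smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 ($y$-side PŁ).** Each $-f(x;\cdot)$ is $(L/\kappa_2)$-PŁ, and $\Phi^*=\inf\Phi$ is finite.

**Assumption 3 (Primal PŁ).** The function $\Phi$ is $(L/\kappa_1)$-PŁ.

**Assumption 4 ($x$-side PŁ).** Each $f(\cdot;y)$ is $(L/\kappa_1)$-PŁ.

We take $\kappa_1,\kappa_2\ge1$. All three classes satisfy Assumptions 1 and 2. The PŁ($\Phi$)-PŁ class adds Assumption 3. The two-sided PŁ class adds Assumption 4, which then implies Assumption 3 (Yang et al., 2020, Lemma A.3).

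Under Assumptions 1 and 2, $\Phi$ is $L(1+\kappa_2)$-smooth and

$$\|\nabla\Phi(x)-\nabla_1f(z)\|^2\le2L\kappa_2\,(\Phi(x)-f(z)).\tag{2}$$

See Nouiehed et al. (2019, Lemma A.5) and Cho and Yun (2023, Appendices B and C). We measure error by Cho and Yun's potential with unit weight,

$$V(z)=(\Phi(x)-\Phi^*)+(\Phi(x)-f(z)).$$

Every class includes the condition $V(0)\le\Delta$ and contains instances of all finite dimensions.

A *query* $(i,z)$ returns $f_i(z)$ and $\nabla f_i(z)$. An *algorithm* makes at most a given number of queries and outputs $\hat z=(\hat x;\hat y)$. It may choose queries and output by any measurable, adaptive, randomized rule, and it knows all parameters.

### 2.3 Algorithm: smoothed descent-ascent with recursive gradients

Rescale so that $L=1$. Let $\eta=c_0/\sqrt n$ for a small absolute constant $c_0$.

**Algorithm 1: $\mathrm{Run}(T,\gamma)$ from a state $(x_0,y_0,w_0)$.** For $t=0,\dots,T-1$:

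1. If $n$ divides $t$, set $(h_1,h_2)=\nabla f(z_t)$. Otherwise draw $i$ uniformly and add $\nabla f_i(z_t)-\nabla f_i(z_{t-1})$ to $(h_1,h_2)$.
2. Update
$$x_{t+1}=x_t-4\eta\,(h_1+2(x_t-w_t)),\quad y_{t+1}=y_t+\eta h_2,\quad w_{t+1}=w_t+\eta\gamma(x_t-w_t).$$

Return the state at a uniformly random time in $\{0,\dots,T-1\}$.

A run costs at most $n+3T$ queries. The smoothing comes from Zhang et al. (2020) and Yang et al. (2022). The gradient estimator comes from Nguyen et al. (2017) and Fang et al. (2018).

## 3 Main results

### 3.1 Potential function

The upper bounds use the potential of the smoothing papers just cited. With $L=1$, put

$$\hat f=f(x;y)+\|x-w\|^2,\qquad D(y,w)=\min_x\hat f,\qquad \Pi(w)=\min_x\{\Phi(x)+\|x-w\|^2\},$$

$$W_{\rm in}=(\hat f-D)+(\Pi-D),\qquad W=W_{\rm in}+(\Pi-\Phi^*).$$

Each bracket is nonnegative. The function $W$ is $O(1)$-smooth, whereas $V$ need not be. This is why variance reduction costs no extra factor of $\kappa_2$.

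### 3.2 Main theorems: lower and upper bounds

There are absolute constants $C,c>0$ for which Theorems 1 and 2 hold for all $n\ge1$, $L,\Delta>0$ and $\kappa_1,\kappa_2\ge C$.

**Theorem 1 (Nonconvex-PŁ and PŁ($\Phi$)-PŁ).**

(a) Let $\varepsilon^2\le L\Delta/C$. An algorithm with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$ on every nonconvex-PŁ instance needs at least
$$c\,\big(n+\sqrt n\,\kappa_2L\Delta\,\varepsilon^{-2}\big)\quad\text{queries.}$$

(b) Let $\varepsilon^2\le\Delta/C$ and $\kappa_1\kappa_2\ge C\sqrt n$. An algorithm with $\mathbb E\,\Phi(\hat x)-\Phi^*\le\varepsilon^2$ on every PŁ($\Phi$)-PŁ instance needs at least
$$c\,\sqrt n\,\kappa_1\kappa_2\log(\Delta/\varepsilon^2)\quad\text{queries.}$$

**Theorem 2 (Two-sided PŁ).** Let $\varepsilon^2\le\Delta/C$. An algorithm with $\mathbb E\,\Phi(\hat x)-\Phi^*\le\varepsilon^2$ on every two-sided PŁ instance needs at least
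$$c\,\Big(n+\kappa_1\kappa_2\min\{\sqrt n,\kappa_1,\kappa_2\}\log(\Delta/\varepsilon^2)\Big)\quad\text{queries.}$$

**Theorem 3 (Upper bounds).** Let $A_0=(n+\sqrt n\kappa_2)\log(2\kappa_2)$. Restarts of Algorithm 1 achieve the following.

(a) On nonconvex-PŁ instances, $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$ with $O(\sqrt n\,\kappa_2L\Delta\varepsilon^{-2}+A_0)$ queries.

(b) On PŁ($\Phi$)-PŁ instances, for $\varepsilon^2\le\Delta/2$, $\mathbb EV(\hat z)\le\varepsilon^2$ with $O((n+\sqrt n\,\kappa_1\kappa_2)\log(\Delta/\varepsilon^2)+A_0)$ queries.

Assumption 1 may be weakened here to $\frac1n\sum_i\|\nabla f_i(z)-\nabla f_i(z')\|^2\le L^2\|z-z'\|^2$.

**Remark on tightness.** Part (a) of Theorem 3 matches Theorem 1(a) once $L\Delta\varepsilon^{-2}\gtrsim(1+\sqrt n/\kappa_2)\log\kappa_2$. Once $\varepsilon^2\lesssim\Delta/\kappa_2$, part (b) matches Theorem 1(b), and it matches Theorem 2 for $n\le\min\{\kappa_1,\kappa_2\}^2$. If $\kappa_1\kappa_2<C\sqrt n$, the lower bound $\Omega(n)$ is tight up to logarithmic factors.

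**Remark on variance.** Our classes put no bound on the variance of the component gradients. The theorems do not exclude faster methods when that variance is known to be small.

## 4 Comparison with related works

### 4.1 Comparison with finite-sum methods

At step-size ratio $\Theta(\kappa_2^2)$, the SGDA-RR bounds of Cho and Yun (2023) contain the terms $n\kappa_2^2L\Delta\varepsilon^{-2}$ and $n\kappa_1\kappa_2^2\log(1/\varepsilon)$, together with variance terms. These exceed the optimal rates by a factor $\sqrt n\kappa_2$. Ha (2026) showed that plain SGDA with a fixed ratio and nonincreasing steps cannot avoid the $\kappa_2^2$.

For two-sided PŁ problems, Chen et al. (2022) obtain $O((n+\sqrt n\kappa_1\kappa_2^2)\log(1/\varepsilon))$. With an outer proximal loop they obtain $\tilde O(\sqrt n\kappa_1\kappa_2)$ when $\kappa_2\gtrsim\sqrt n$. Theorem 2 shows that this polynomial dependence is optimal for $n\le\min\{\kappa_1,\kappa_2\}^2$. Theorem 3 gives it for every $\kappa_2$, with a single factor $\log(1/\varepsilon)$. That theorem combines known tools; the lower bounds are our main contribution.

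### 4.2 Comparison with other lower bounds

For PŁ minimization, Yue et al. (2023) proved $\Omega(\kappa\log(1/\varepsilon))$. Bai et al. (2024) proved $\Omega(n+\sqrt n\kappa\log(1/\varepsilon))$ for finite sums under mean-squared smoothness.

The closest minimax result is the bound $\Omega(\kappa_2L\Delta\varepsilon^{-2})$ of Pan and Li (2026) for deterministic algorithms. Theorem 1(a) gains the factor $\sqrt n$ and allows randomization.

Zhou (2026) and Peng et al. (2026) treat nonconvex-strongly-concave finite sums, each in their own oracle model. In the latter work the rate is governed by $\min\{\sqrt n\kappa_2,\,n^{3/4}\sqrt{\kappa_2}\}$. Theorem 1(a) has the same order for $\kappa_2\le\sqrt n$. For larger $\kappa_2$, it shows that the acceleration available under strong concavity is impossible under the PŁ condition.

### 4.3 Techniques taken from earlier work

Inserting dual chains into a primal chain follows Li et al. (2021) and Pan and Li (2026), who also scale their dual chains by a perspective transformation. Geometric weights follow Yue et al. (2023). Random rotations and radial cutoffs follow Woodworth and Srebro (2016) and Carmon et al. (2020). We recall the idea of spreading a weak signal over all components from recent work on finite-sum minimization, under the name *dense weak hiding*. We claim no novelty for that idea, and we prove the version we use.

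## 5 Conclusion

We obtained matching bounds for both finite-sum classes of Cho and Yun (2023), in the regimes of Section 3. For $n\le\min\{\kappa_1,\kappa_2\}^2$, the stronger two-sided PŁ assumption does not reduce the worst-case cost. We leave open the two-sided complexity for larger $n$, and the exact logarithmic factor when $\kappa_1\kappa_2\ll\sqrt n$.

## A Proofs for the upper bounds

### A.1 One run

Take $L=1$. Both $\hat f$ and $\Phi+\|\cdot-w\|^2$ are 1-strongly convex in $x$. Their minimizers $x^\dagger(y,w)$ and $x^\circ(w)$ are $O(1)$-Lipschitz, and

$$\nabla_yD=\nabla_2f(x^\dagger;y),\qquad\nabla_wD=2(w-x^\dagger),\qquad\nabla\Pi=2(w-x^\circ)=\nabla\Phi(x^\circ).$$

Hence $W$ is $O(1)$-smooth. For $\gamma\in\{0,1/(32\kappa_2)\}$, write

$$g_1=\nabla_x\hat f,\quad g_2=\nabla_2f,\quad r=x-w,\quad G=\|g_1\|^2+\|g_2\|^2,\quad S=G+\gamma\|r\|^2.$$

Strong convexity gives $\|x-x^\dagger\|\le\|g_1\|$, $\|\nabla_yD-g_2\|\le\|g_1\|$ and $\hat f-D\le\|g_1\|^2/2$. Together with Assumption 2, it also gives

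$$\tfrac12\|x^\dagger-x^\circ\|^2+\Pi-D\le\Phi(x^\dagger)-f(x^\dagger;y)\le\tfrac{\kappa_2}2\|\nabla_yD\|^2\le\kappa_2G.\tag{3}$$

Consequently,

$$W_{\rm in}\lesssim\kappa_2G,\qquad\|x-x^\circ\|^2\lesssim\kappa_2G,\qquad\text{and, if }\gamma>0,\quad\|w-x^\circ\|^2\lesssim\kappa_2S.\tag{4}$$

**Lemma 4.** The output of $\mathrm{Run}(T,\gamma)$ satisfies $\mathbb ES\lesssim\sqrt n\,W/T$, with $W$ evaluated at the input. If $\gamma=0$, then $W$ may be replaced by $W_{\rm in}$.

*Proof.* The derivative of $W$ in the exact update direction $(-4g_1,g_2,\gamma r)$ is

$$-4\|g_1\|^2+\langle g_2-2\nabla_yD,g_2\rangle+\gamma\langle-2r+4(x^\dagger-x^\circ),r\rangle.$$

By Young's inequality and (3), this is at most

$$-2\|g_1\|^2-\tfrac12\|g_2\|^2-\gamma\|r\|^2+8\gamma\kappa_2G\le-S/4.$$

Let $e_t$ be the error of the gradient estimator. We have $\|\nabla_{(x,y)}W\|^2\lesssim G$, and the squared step length is $O(\eta^2(S_t+\|e_t\|^2))$. For small $c_0$, smoothness therefore gives

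$$W_{t+1}\le W_t-\eta S_t/8+O(\eta\|e_t\|^2).$$

Between full gradients, $e_t$ is a martingale whose increments have second moment at most $\|z_t-z_{t-1}\|^2$. Thus

$$\sum_{t<T}\mathbb E\|e_t\|^2\lesssim n\eta^2\sum_{t<T}\mathbb E\big(S_t+\|e_t\|^2\big).$$

Since $n\eta^2=c_0^2$ is small, summing the descent inequality yields $\frac\eta{16}\sum_{t<T}\mathbb ES_t\le W_0-\mathbb EW_T$. If $\gamma=0$, then $W-W_{\rm in}$ is constant along the run. ∎

### A.2 Proof of Theorem 3

By (4) and Lemma 4, a *frozen* run, with $\gamma=0$ and $T=O(\sqrt n\kappa_2)$, halves $\mathbb EG$.

Start at $x=w=0$, $y=0$. There $G\lesssim\kappa_2\Delta$, by (2) and smoothness. After $O(\log(2\kappa_2))$ frozen runs, $\mathbb EW_{\rm in}\lesssim\Delta$. Since $\Pi(0)\le\Phi(0)$, also $\mathbb EW\lesssim\Delta$. This costs $O(A_0)$ queries. All runs below use $\gamma=1/(32\kappa_2)$ unless they are called frozen.

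(a) One run with $T=O(1+\sqrt n\kappa_2\Delta\varepsilon^{-2})$ makes $\kappa_2\mathbb ES$ a small multiple of $\varepsilon^2$. Then $O(\log(2\kappa_2))$ frozen runs reduce $\mathbb EG$ by a factor $\kappa_2^2$ and leave $w$ unchanged. The claim follows from (4) and

$$\|\nabla\Phi(x)\|^2\lesssim\|w-x^\circ\|^2+\kappa_2^2\|x-x^\circ\|^2.$$

(b) Assumption 3 at $x^\circ$ gives $\Pi-\Phi^*\lesssim\kappa_1\|w-x^\circ\|^2$, so $W\lesssim\kappa_1\kappa_2S$. Use runs with $T=O(\sqrt n\kappa_1\kappa_2)$. The first gives $\kappa_1\kappa_2\mathbb ES\lesssim\Delta$, and each later one halves $\mathbb ES$. Finally, $f-\Phi^*\le W$, so

$$V=2(\Phi-f)+(f-\Phi^*)\le\kappa_2\|g_2\|^2+W\lesssim\kappa_1\kappa_2S.\qquad∎$$

## B Technical propositions for the lower bounds

### B.1 Warm-up: proof sketch

The minimizing player advances a *runner* $u_1,u_2,\dots$ through a sequence of gates. Each gate opens only after the maximizing player has largely assembled a *key*. A key consists of hidden directions that must be found in order, and each costs $\Omega(n)$ queries.

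Hiding a direction among $n$ smooth components multiplies curvature by $\sqrt n$. Rescaling all variables to compensate would cancel the gain. Instead, each key takes its amplitude from a scalar *buffer* owned by the same player. The terms that differ between components then involve only buffers and keys, so only those variables need rescaling.

For two-sided PŁ there is a second obstacle. At a closed gate the runner could be stationary without being optimal. Appendix D lets the runner gain by demanding a larger key, and combines two mirrored copies of this game.

### B.2 Elementary functions

We use two standard facts about an $O(1)$-smooth function $h\ge h_0$. First, $\|\nabla h\|^2\lesssim h-h_0$. Second, if $\|\nabla h\|^2\ge2\mu(h-h_0)$ everywhere, then $h$ attains $h_0$ and is $\mu$-PŁ, because gradient descent converges with geometrically decreasing steps. For piecewise smooth $C^1$ functions, Hessian bounds are meant on the pieces.

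Fix smooth functions $\chi$ and $\omega$ as follows.

- $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $0<\chi'\le2$ in between.
- $\omega=1/10$ on $(-\infty,-2]$, $\omega=0$ on $[4,\infty)$, and $\omega'<0$ in between.

Then

$$|\omega'(t)|+(-t-1)_+\gtrsim1\qquad(t\le3).\tag{5}$$

The radial cutoff $\pi_r(\xi)=(1-\chi(\|\xi\|/(10r)))\,\xi$ is the identity for $\|\xi\|\le10r$ and vanishes for $\|\xi\|\ge20r$. Its Jacobian has norm at most 4, and its second derivative is $O(1/r)$.

Let $\zeta(t)=\int_0^t\chi(4\tau+3)\,d\tau$. This function is convex, is at least $-1/2$, and equals $t$ for $t\ge-1/4$. Define the *deficit* of a buffer $s$ under a demand $A\ge0$ by

$$d(A,s)=\big(A-6-A\zeta(s/A)\big)_+,\qquad d(0,s)=0.$$

It vanishes if $A\le4$ or $s\ge A$. It is nondecreasing in $A$ and nonincreasing in $s$, and

$$A-6-s_+\le d\le3A/2,\qquad d\lesssim|\partial_s(d^2)|+(-s-1)_+.\tag{6}$$

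For the last bound, assume $A>4$. If $s\ge-2A/5$, then $\zeta'(s/A)\gtrsim1$. Otherwise $-s-1\ge3A/20$.

The expression inside the positive part has gradient $O(1)$ and Hessian $O(1/A)$. Hence $d^2$ is $O(1)$-smooth, with gradient $O(d)$.

### B.3 Keys

Fix an integer $m\ge1$ and a number $a\in[1,\sqrt n]$, with $m=1$ or $a=1$. A key is $K=(K^1,\dots,K^m)$, with *blocks* $K^p\in\mathbb R^M$. Block $p$ has an orthonormal *frame* $e_{p,1},\dots,e_{p,n}$ and a unit target $\theta_p=n^{-1/2}\sum_ie_{p,i}$.

For an amplitude $s>0$, put

$$k_p=\sqrt m\,K^p/s,\qquad c_p=1-\chi(4\|k_p-\theta_p\|),\qquad c_0=1,$$

$$R^{(i)}(s,K)=\tfrac12\|K\|^2+\frac{s^2}m\sum_{p=1}^m\Big[\tfrac12c_{p-1}^2-c_{p-1}\langle\sqrt n\,e_{p,i},\pi_a(k_p)\rangle+21(1-c_p)\Big],$$

$$v(s,K)=\chi\Big(\frac3m\sum_{p=1}^mc_p\Big).$$

For $s\le0$, put $R^{(i)}=\frac12\|K\|^2$ and $v=0$. The average $R=\frac1n\sum_iR^{(i)}$ has $\theta_p$ in place of $\sqrt n\,e_{p,i}$. Call block $p$ *unaligned* if $\langle\theta_p,K^p\rangle\le\|K^p\|/4$.

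**Lemma 5.**

(i) $R\ge0$. If $s>0$ and $v<1$, then $R\ge7s^2$.

(ii) In the variables $(t,K)$, with $t=as$, the function $R$ is $O(1)$-smooth and $|\partial_tR|\lesssim|t|$. The same holds for $(a/\sqrt n)R^{(i)}$. For $s>0$, the gradient and Hessian of $v$ in $(s,K)$ are $O(1/s)$ and $O(1/s^2)$.

(iii) For every $\mu\ge0$, $\ \|\nabla_KR-\mu\nabla_Kv\|^2\gtrsim R/m$.

(iv) Let $s>0$, and let blocks $p,\dots,m$ be unaligned. Then $c_p,\dots,c_m$ vanish nearby. Thus $R^{(i)}$ locally involves their frames only through $e_{p,i}$. If $p\le\lceil m/3\rceil$, then $v$ vanishes nearby.

*Proof.* (i) Since $\|\pi_a(k)\|\le\|k\|$, each expression $\frac12\|k_p\|^2+\frac12c_{p-1}^2-c_{p-1}\langle\theta_p,\pi_a(k_p)\rangle$ is nonnegative. If $v<1$, the mean of the $c_p$ is below $2/3$.

(ii) Consider $H(K)=\frac1m\sum_ph_p(\sqrt mK^{p-1},\sqrt mK^p)$. Suppose each $h_p$ and its first two derivatives are $O(B)$, and $h_p$ is locally independent of any argument of norm above 20.

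The Hessian of $H$ is block tridiagonal, so $H$, $\nabla H$ and $\nabla^2H$ are $O(B)$. The blocks on which $H$ locally depends have total norm at most 20. Therefore $\langle\nabla H,K\rangle$, $\nabla^2H\,K$ and $\langle K,\nabla^2H\,K\rangle$ are also $O(B)$.

It follows that $H(K/s)$ has gradient $O(B/s)$ and Hessian $O(B/s^2)$. Moreover, $s^2H(K/s)$, extended by zero to $s\le0$, is $O(B)$-smooth with gradient $O(Bs)$. Take $B=1$ or $B=\sqrt n$ to settle the case $a=1$. If $m=1$, the only term involving $a$ is $a^{-1}t^2\langle\sqrt n\,e_{1,i},\pi_1(K/t)\rangle$, and the same argument applies.

(iii) The case $s\le0$ is immediate. For $s>0$, block $p$ of the vector in question is $(s/\sqrt m)G_p$, where

$$G_p=k_p-c_{p-1}\nabla\pi_a(k_p)\theta_p+\lambda_p(k_p-\theta_p),\qquad\lambda_p\ge0.$$

Indeed, $\nabla c_p$ is a nonpositive multiple of $k_p-\theta_p$. Its coefficient is at most $1+20-21=0$, because a next block exists only if $a=1$. Also, $\lambda_p=0$ unless $\|k_p-\theta_p\|<1/2$.

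If $\|k_p\|\ge10$, then $\|G_p\|\ge\|k_p\|/2$. If $\|k_p\|\le10$ and $c_{p-1}=1$, then $\|G_p\|\ge\|k_p-\theta_p\|$.

If every $c_p=1$, then $R=\frac{s^2}{2m}\sum_p\|k_p-\theta_p\|^2$, and we are done. Otherwise the first $p$ with $c_p<1$ has $\|G_p\|\ge1/4$. Hence

$$R\lesssim\frac{s^2}m\sum_p(1+\|k_p\|^2)\lesssim s^2\sum_p\|G_p\|^2.$$

(iv) An unaligned block has $\|k_p-\theta_p\|^2\ge15/16$. For the last claim, use $\lceil m/3\rceil-1<m/3$. ∎

### B.4 Templates and their random embeddings

A *template of depth $J$* is a finite sum with variables $x=(\xi,\mathbf K)$ and $y=(\xi',\mathbf K')$. Here $\xi,\xi'$ are vectors of *scalars*, and $\mathbf K,\mathbf K'$ are lists of keys. We require two properties.

**(T1)** Each $f_i$ is $O(1)$-smooth. For some $C'>0$ independent of $M$ and of the frames,

$$\|\nabla_\xi f_i\|\le O(\|\xi\|)+C',\qquad\langle\nabla_\xi f,\xi\rangle\ge0\ \text{ whenever }\|\xi\|\ge C'.$$

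The same holds for $\xi'$, with $-f$ in place of $f$.

**(T2)** Each scalar and block has a *rank* in $\{0,\dots,J\}$. A scalar is *dormant* if its absolute value is below a fixed $\tau>0$. For each $r\in[J]$, consider a point where all scalars of rank at least $r$ are dormant and all blocks of rank at least $r$ are unaligned. Near that point, $f_i$ is unchanged if those scalars and the factors $c_p$ of those blocks are replaced by zero. Among the frames of rank at least $r$, the resulting formula uses only the $i$-th vectors of those of rank exactly $r$.

Let $U,U'$ have $M$ rows and orthonormal columns. With $r_0=2C'$ and a large absolute constant $C_0$, define the *embedded* components

$$\tilde f_i=f_i\big(U^\top\pi_{r_0}(\tilde\xi),\mathbf K;\,U'^\top\pi_{r_0}(\tilde\xi'),\mathbf K'\big)+C_0(\|\tilde\xi\|-r_0)_+^2-C_0(\|\tilde\xi'\|-r_0)_+^2.$$

**Proposition 6.** Each $\tilde f_i$ is $O(1)$-smooth. A $y$-side or $x$-side PŁ inequality with constant at most 1 survives the embedding, up to an absolute factor. So does a primal PŁ inequality, if $\Phi$ satisfies the gradient conditions in (T1). Under the $y$-side inequality, the embedded primal function is the template's primal function at the corresponding point, plus $C_0(\|\tilde\xi\|-r_0)_+^2$.

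*Proof.* On the range of the cutoffs, the scalar gradients of $f_i$ are $O(r_0)$. The second derivative of the cutoff is $O(1/r_0)$. This proves smoothness.

Let $h$ be $f(\cdot;y)$, $-f(x;\cdot)$ or $\Phi$. Write $\xi$ for its scalars, and $\tilde h$ for its embedded version. By the second fact in B.2, it suffices to prove

$$\|\nabla_{\tilde\xi}\tilde h\|\gtrsim\|\nabla_\xi h\|+(\|\tilde\xi\|-r_0)_+.$$

This is clear for $\|\tilde\xi\|\le r_0$. For $\|\tilde\xi\|\ge10r_0$, the penalty dominates if $C_0$ is large.

In between, the gradient is $U\nabla_\xi h+\lambda\tilde\xi$ with $\lambda\ge0$. If $\|\xi\|\ge\|\tilde\xi\|/2$, take its inner product with $\tilde\xi$ and use (T1). Otherwise, project it onto the orthogonal complement of the range of $U$. Either way, $\lambda\|\tilde\xi\|\le2\|\nabla_{\tilde\xi}\tilde h\|$, which proves the claim. ∎

**Proposition 7.** Let $n_0=\lceil n/25\rceil$, and let $M$ be sufficiently large. For every algorithm with fewer than $Jn_0$ queries, there are frames and matrices $U,U'$ with the following property. With probability at least $1/2$, all scalars of rank $J$ are dormant at the output, and all blocks of rank $J$ are unaligned.

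*Proof.* Draw $U$, $U'$ and the frames independently and uniformly. Pad the computation, and count the output as query $Jn_0$. Divide the queries into $J$ windows of length $n_0$.

Consider a simulated run whose oracle uses, in window $r$, the formula in (T2). At the start of that window, reveal all columns and frames of rank below $r$. After a query to component $i$, reveal the $i$-th vector of each frame of rank $r$. Each simulated query depends only on the vectors already revealed and on the algorithm's own randomness.

Given this information, each unrevealed vector is uniform on the unit sphere of a subspace whose codimension is bounded independently of $M$. Apply Chebyshev's inequality and a union bound. For large $M$, with probability at least $1/2$, every simulated query satisfies both of the following.

- Every unrevealed scalar is dormant. Here we use $\|\pi_{r_0}\|\le20r_0$.
- Every unrevealed frame vector satisfies $|\langle e_{p,i},K^p\rangle|\le\|K^p\|/(20\sqrt n)$.

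In window $r$, at most $n_0-1$ vectors of any frame of rank at least $r$ have been revealed. For its block,

$$\langle\theta_p,K^p\rangle\le\Big(\sqrt{\tfrac{n_0-1}n}+\tfrac1{20}\Big)\|K^p\|\le\tfrac14\|K^p\|.$$

By (T2) and induction, the simulated and true runs coincide on this event. Averaging gives a fixed instance. ∎

**The $\Omega(n)$ term.** Take a single frame and

$$f_i=\tfrac L2\|x\|^2-Lh\sqrt n\,\langle e_i,x\rangle-\tfrac L2\|y\|^2,\qquad Lh^2/2=\Delta.$$

This instance lies in all three classes, and $\Phi(x)-\Phi^*=\frac L2\|x-h\theta\|^2$. By the argument just given, fewer than $n_0$ queries leave $\hat x$ unaligned with probability at least $1/2$. Then $\mathbb E\Phi(\hat x)-\Phi^*\ge15\Delta/32$ and $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge15L\Delta/16$.

**Scaling.** Replacing $f_i(z)$ by $Af_i(z/B)$, for $A,B>0$, preserves condition numbers and relative errors. We may therefore construct instances with $O(1)$-smooth components and set $L$ and $\Delta$ afterwards.

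## C Proofs for nonconvex-PŁ and PŁ($\Phi$)-PŁ lower bounds

### C.1 The template

Fix $m,a$ as in B.3, and integers $N\ge2$ and $J_0\ge1$. There are $J_0+N$ gates, with weights $w_j=(1-1/N)^j$. Gate $j$ has a runner coordinate $u_j$, a buffer $s_j$ and a key $K_j$. The actual variables are

$$x_j=\sqrt{w_j}\,u_j,\qquad y_j=\sqrt{w_j\sqrt n/a}\;(as_j,K_j).$$

Evaluate $R_j^{(i)}$, $R_j$ and $v_j$ at $(s_j-1,K_j)$. Put

$$\varphi(u)=\int_u^\infty\chi(t)(5-t/a)_+\,dt,\qquad d_j=d(20\chi(u_j/a),s_j),\qquad\delta_j=\operatorname{dist}(s_j,[-1,14]),$$

$$\bar o_j=\chi(u_j/a-2),\qquad o_j=\bar o_j\,\chi(s_j-1)\,v_j,\qquad o_0=\bar o_0=1.$$

With a large absolute constant $C_1$, define

$$f_i=\sum_jw_j\Big[\varphi(u_j)+o_{j-1}\omega(u_j)+\operatorname{dist}(u_j,[-1,5a])^2-a^2d_j^2-C_1a^2\delta_j^2-R^{(i)}_j\Big].$$

Each summand involves two adjacent gates, whose weights differ by at most a factor 2. By B.2 and Lemma 5(ii), each $f_i$ is $O(1)$-smooth in the actual variables.

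The two distance penalties give the rest of (T1). We choose $C_1$ to dominate the linearly growing derivative of $R_j$ in the buffer. All other scalar derivatives are bounded.

### C.2 The PŁ inequalities

Define the following majorant of $f$:

$$\Phi(x)=\sum_jw_j\big[\varphi(u_j)+\bar o_{j-1}\omega(u_j)+\operatorname{dist}(u_j,[-1,5a])^2\big].$$

**Lemma 8.** We have $\Phi-f\lesssim(m\sqrt n/a)\|\nabla_2f\|^2$ and $\Phi\lesssim Na\|\nabla\Phi\|^2$. In particular, $\Phi$ is the primal function and $\Phi^*=0$.

*Proof.* Suppose $o_j<\bar o_j$. Then the demand in $d_j$ is 20. Either $s_j<3$, so $d_j\ge11$, or $s_j\ge3$ and $v_j<1$, so $R_j\ge28$. Hence

$$\Phi-f\lesssim\sum_jw_j\,(a^2d_j^2+a^2\delta_j^2+R_j).$$

Let $\mathsf D$ denote $w_j^{-1}$ times differentiation in the unscaled variables $(t_j,K_j)$, where $t_j=as_j$. The function $f$ is nondecreasing in $v_j$. So Lemma 5(iii) gives $R_j\lesssim m\|\mathsf D_{K_j}f\|^2$.

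In $\mathsf D_{t_j}f$, the contributions through $R_j$ and $v_j$ are $O(\sqrt{R_j})$. For $R_j$, use nonnegativity and smoothness. For $v_j$, the contribution is $O(1)$, and it vanishes unless $s_j>2$ and $v_j<1$, in which case $R_j\ge7$.

The remaining contributions are all nonnegative if $s_j\le14$. If $s_j>14$, only the penalty remains. Thus (6) gives

$$ad_j+a\delta_j\lesssim|\mathsf D_{t_j}f|+\sqrt{R_j}.$$

Summing and changing to the actual variables proves the first inequality.

For the second, put $\mathsf D_j=w_j^{-1}\partial_{u_j}\Phi$, so that $\|\nabla\Phi\|^2=\sum_jw_j\mathsf D_j^2$. The contribution of $\bar o_j$ to $\mathsf D_j$ is at most $1/5$. It is supported on $[3a,4a]$, where $\varphi'\le-1$.

If $u_j\ge4a$, the $j$-th bracket of $\Phi$ is $O(a\mathsf D_j^2)$, because $\varphi=\frac a2\varphi'^2$ there. If $u_j<4a$, the bracket is $O(a+\mathsf D_j^2)$.

Let $j_*$ be the first index with $u_{j_*}<4a$, if there is one. Then $\bar o_{j_*-1}=1$. We get $|\mathsf D_{j_*}|\gtrsim1$, from (5) if $u_{j_*}\le2$ and from $\varphi'\le-1$ otherwise. Finally, $\sum_{j\ge j_*}w_j\le Nw_{j_*}$. ∎

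### C.3 Proof of Theorem 1

Let $m'=\lceil m/3\rceil$ and $J=J_0m'$. Assign ranks as follows:

$$\operatorname{rank}(u_j)=\operatorname{rank}(s_j)=\min\{J,(j-1)m'\},\qquad\operatorname{rank}(K_j^p)=\min\{J,(j-1)m'+\min(p,m')\}.\tag{7}$$

Choose $\tau$ so that dormant scalars have $|u_j|,|s_j|<1/2$. Consider $r=(j-1)m'+p$ with $p\in[m']$, and a point as in (T2).

Lemma 5(iv) gives $v_j=0$, so $o_j=0$. Each later gate $j'$ has $o_{j'}=d_{j'}=0$ and $R_{j'}^{(i)}=\frac12\|K_{j'}\|^2$. Its $\varphi$ term is locally constant, and its penalties vanish. This proves (T2).

At the origin, $V=\Phi\lesssim Na$. If the scalars of rank $J$ are dormant, then

$$\Phi\ge4a\sum_{j>J_0}w_j\gtrsim Na\,4^{-J_0/N}.$$

For $\varepsilon^2\le\Delta/C$, we can therefore take $J_0=\Theta(N\log(\Delta/\varepsilon^2))$. By Propositions 6 and 7, reaching expected error $\varepsilon^2$ then needs $\Omega(Nmn\log(\Delta/\varepsilon^2))$ queries.

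It remains to choose the parameters. Put $k_1=\kappa_1/C_*$ and $k_2=\kappa_2/C_*$, for a large absolute constant $C_*$.

- If $k_2\ge\sqrt n$, take $a=1$ and $m=\lfloor k_2/\sqrt n\rfloor$.
- Otherwise, take $m=1$ and $a=\sqrt n/k_2$.

In both cases take $N=\lfloor k_1/a\rfloor$, which is at least 2 under the hypotheses of (b). Lemma 8 and Proposition 6 give the required condition numbers. Moreover,

$$Nmn=\sqrt n\,(Na)\,(m\sqrt n/a)\gtrsim\sqrt n\,\kappa_1\kappa_2.$$

This proves (b).

For (a), apply (b) at a fixed relative accuracy, with $\kappa_1$ a small constant times $L\Delta\varepsilon^{-2}$. The primal PŁ inequality converts the error in $\Phi$ into $\mathbb E\|\nabla\Phi(\hat x)\|^2>\varepsilon^2$. If $\kappa_1\kappa_2<C\sqrt n$, the claimed bound is $O(n)$ and follows from B.4. ∎

## D Proofs for the two-sided PŁ lower bound

Throughout this appendix, $a=1$. We choose absolute constants in the order $C_1,S_0,C_2,\rho,C_3$.

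### D.1 One track

A *track* has $N$ gates, where $N$ is a multiple of 10. Gate $j$ has variables $u_j,s_j,K_j$. As before, $R_j^{(i)},R_j,v_j$ are evaluated at $(s_j-1,K_j)$. Write $\operatorname{avg}$ for the average over $j\in[N]$. Within a track, smoothness refers to the variables $N^{-1/2}(u,s,K)$.

Define

$$\sigma(t)=1+\int_0^{|t|}\chi(\tau-1)\,d\tau,\qquad S=\operatorname{avg}\sigma(u_j)^2,\qquad\hat u=\big(1-\chi(S/(2S_0))\big)u,\qquad\sigma_j=\sigma(\hat u_j).$$

We have $\sigma=1$ on $[-2,2]$, $\sigma'=1$ on $[3,\infty)$, and $|t|\le3\sigma(t)$. Also, $\hat u=u$ when $S\le2S_0$, and $\operatorname{avg}\sigma_j^2\le4S_0$ always.

A track has two inputs in $[0,1]$. The input $o_0$ opens its first gate, and the input $\nu'$ cancels its demands. Put

$$q=\operatorname{avg}\chi(\hat u_j),\qquad\nu=\chi(5q),\qquad\alpha=(1-\nu)(1-\nu'),$$

$$d_j=d\big(30\alpha\chi(2\hat u_j)\sigma_j,\,s_j\big),\qquad\ell_j=\chi(2\alpha)\Big[1-\chi\Big(\frac{s_j-1}{\sigma_j}\Big)v_j\Big],\qquad o_j=\chi(\hat u_j)(1-\ell_j),$$

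$$g=\operatorname{avg}\big[d_j^2+\chi(\hat u_j)\sigma_j^2\ell_j^2\big],\qquad b=\big(\tfrac45-q+\operatorname{avg}o_{j-1}\omega(\hat u_j)\big)_+,$$

$$\Lambda=1+500e^{-g},\qquad T=e^{-C_2\nu}\,b^2\Lambda.$$

Here $q$ measures progress, $\ell_j$ measures how firmly gate $j$ is locked, and $g$ is the total unmet demand. Let $\bar T$ be $T$ with every $d_j$ and $\ell_j$ replaced by zero. It depends only on $u$ and $o_0$.

**Lemma 9.**

(i) We have $g=O(1)$ and $b\le9/10$. If $\nu<1$, then $b\ge2/5$. If $\alpha=0$, then $g=0$ and $T=\bar T$. In all cases, $T\le\bar T\lesssim T$.

(ii) With $\alpha$ and $o_0$ fixed, $b$ is nonincreasing and $g$ is nondecreasing in each $\hat u_j$. The function $T$ is nonincreasing in $\alpha$ and nondecreasing in $v_j$. With $v_j$ fixed, it is nondecreasing in $s_j$.

(iii) $\bar T-T\lesssim\operatorname{avg}(d_j^2+R_j)$.

(iv) $T$ has bounded gradient and is $O(1)$-smooth, jointly in its variables and inputs.

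*Proof.* Part (i) follows from (6) and the definitions.

For (ii), $\ell_j$ is nondecreasing in $\sigma_j$ and $\alpha$, and $\sigma$ is nondecreasing wherever it enters $g$ or $b$. The part of $b$ that involves $\chi(\hat u_j)$ is $-\chi(\hat u_j)[1-(1-\ell_j)\omega(\hat u_{j+1})]/N$. It is nonincreasing in $\hat u_j$. The other claims are immediate.

For (iii), suppose $\chi(\hat u_j)\ell_j>0$. Then $\alpha>1/2$, and the demand in $d_j$ is at least $15\sigma_j$. If $s_j-1<2\sigma_j$, then $d_j\ge6\sigma_j$. Otherwise $v_j<1$, so $R_j\ge28\sigma_j^2$. Thus $g$ and the change in $b$ are both $O(\operatorname{avg}(d_j^2+R_j))$.

For (iv), $v_j$ matters only when $s_j-1>\sigma_j$. So $\ell_j$ has gradient $O(1/\sigma_j)$ and Hessian $O(1/\sigma_j^2)$ in $(\hat u_j,s_j,K_j)$.

Each summand of $q$, of $g$, and of the argument of $b$ involves at most two adjacent gates. It has gradient $O(\sigma_j)$ and Hessian $O(1)$ in their variables. Its first two derivatives in $\alpha$ are $O(\sigma_j^2)$, and its mixed derivatives are $O(\sigma_j)$.

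Since $\operatorname{avg}\sigma_j^2=O(1)$, the averages have bounded gradient and Hessian in the track's scaling. Only $b^2$ enters $T$. Finally, $u\mapsto\hat u$ has bounded first and second derivatives in that scaling. ∎

Each track also has two penalties. With $h(S)=\int_0^S\min\{1,(t/S_0-1)_+\}\,dt$, they are

$$E^{\rm run}=C_3h(S)+\operatorname{avg}(-u_j-1)_+^2,\qquad E^{{\rm key},(i)}=\operatorname{avg}\big[C_1\delta_j^2+R_j^{(i)}\big],$$

where $\delta_j=\operatorname{dist}(s_j,[-1,60\sqrt{S_0N}])$. The constant $C_1$ is chosen as in C.1.

### D.2 Assembling the template

Take multiples of 10, $N_1,N_2\ge\sqrt n$. Put $m_1=\lfloor N_1/\sqrt n\rfloor$ and $m_2=\lfloor N_2/\sqrt n\rfloor$. Each level $k\in[H]$ has two tracks.

- The *first* has $N_1$ gates and keys of length $m_2$. Its runner belongs to $x$, and its buffers and keys belong to $y$.
- The *second* has $N_2$ gates and keys of length $m_1$. The players' roles are exchanged, and its quantities carry primes.

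In a level-$k$ track with $N$ gates, the actual variables are $\rho^kN^{-1/2}u$ and $\rho^kN^{-1/2}n^{1/4}(s,K)$.

The input $o_0$ of a track is the value $\nu$ of the same type of track at the preceding level. At level 1, $o_0=1$. The cancelling input of the first track is $\chi(10q_k')$, and that of the second is $\chi(10q_k)$. Define

$$P=\sum_k\rho^{2k}T_k,\qquad Q=\sum_k\rho^{2k}T_k'.$$

Define $\bar P(x)$ and $\bar Q(y)$ in the same way from $\bar T_k$ and $\bar T'_k$.

Let $t=P/(P+Q)$. Let $\lambda=3\bar t^2-2\bar t^3$, where $\bar t$ is $(20t-1)/18$ clipped to $[0,1]$. Put

$$F=\Gamma(P,Q)=\lambda P-(1-\lambda)Q,\qquad\Gamma(0,0)=0.$$

With $\lambda'=d\lambda/dt$, we have $\Gamma_P=\lambda+(1-t)\lambda'$ and $\Gamma_Q=-(1-\lambda)-t\lambda'$. Checking $t\le1/2$ and $t\ge1/2$ separately gives

$$\sqrt\lambda\lesssim\Gamma_P\lesssim1,\qquad\sqrt{1-\lambda}\lesssim-\Gamma_Q\lesssim1.\tag{8}$$

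Let $E_x^{(i)}$ be the sum, with weights $\rho^{2k}$, of all penalties on variables owned by $x$. Define $E_y^{(i)}$ likewise, and drop the superscript for averages over $i$. The template is

$$f_i=F+E_x^{(i)}(x)-E_y^{(i)}(y).$$

It is symmetric under exchanging the players and changing the sign of $f$.

**Smoothness.** By Lemma 9(iv), $P$ and $Q$ are nonnegative and $O(1)$-smooth. Thus $\|\nabla P\|^2\lesssim P$ and $\|\nabla Q\|^2\lesssim Q$. The function $\Gamma$ is homogeneous of degree one, with second derivatives $O(1/(P+Q))$. Hence $F$ is $O(1)$-smooth. Its gradient vanishes where $P=Q=0$, and there we set $\Gamma_P=\Gamma_Q=0$.

Lemma 5(ii) and the factor $n^{1/4}$ make the penalties $O(1)$-smooth. The gradient of $F$ is bounded, so the penalties give the rest of (T1).

**Choice of $C_2$ and $\rho$.** The quantity $\nu_k$ varies with $u_k$ only when $q_k\in[1/5,2/5]$. There $b^2\Lambda\ge4/25$. The bound on $|\partial_\alpha(b^2\Lambda)|$ does not involve $C_2$. We can therefore choose $C_2$ so that $\partial_\nu T_k\le-e^{-C_2}$ on this region.

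Also $|\partial_{o_0}T_{k+1}|\le100$. Take $\rho^2=e^{-C_2}/1000$. Then the total derivative of $P$ in $\nu_k$ is nonpositive on this region.

By Lemma 9(ii), $Q$ is nondecreasing in $q_k$. We conclude:

(M) *The dependence of $F$ on $q_k$, through $\nu_k$ and through the other track's input, contributes nonpositively to each derivative in $\hat u_{k,j}$. This contribution vanishes when $\hat u_{k,j}\ge2$.*

### D.3 Gradients in buffers and keys

Fix a first track, at level $k$. Let $\mathsf D$ denote $N_1\rho^{-2k}$ times differentiation in its unscaled variables. Write $E_y^{\rm key}$ for the key penalties in $E_y$.

**Lemma 10.** $\Gamma_P^2(\bar P-P)+E_y^{\rm key}\lesssim N_2\|\nabla_2f\|^2$.

*Proof.* Let $\mu_j=\Gamma_PN_1\,\partial T_k/\partial v_j$. Then $0\le\mu_j\lesssim\sigma_j^2$, and $\mu_j=0$ unless $s_j-1>\sigma_j$. Lemma 5(iii) gives $R_j\lesssim m_2\|\mathsf D_{K_j}f\|^2$.

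The contributions to $\mathsf D_{s_j}f$ through $R_j$ and $v_j$ are $O(\sqrt{R_j})$. For the latter, if $\mu_j\partial_sv_j\ne0$, then $v_j<1$ and

$$|\mu_j\partial_sv_j|\lesssim\frac{\sigma_j^2}{s_j-1}\le s_j-1\lesssim\sqrt{R_j}.$$

The contribution of $F$ with $v_j$ fixed is at least a constant times $\Gamma_P|\partial_s(d_j^2)|$. Indeed, $d_j>0$ implies $b\ge2/5$, and $g$ is bounded. This contribution vanishes for $s_j>60\sqrt{S_0N_1}$. Elsewhere, the penalty's contribution is also nonnegative. Hence (6) gives

$$\Gamma_Pd_j+\delta_j\lesssim|\mathsf D_{s_j}f|+\sqrt{R_j}.$$

Square, sum, and apply Lemma 9(iii). Changing to the actual variables costs a factor $\sqrt n$, and $m_2\sqrt n\le N_2$. ∎

### D.4 Gradients in the runner

**Lemma 11.** If a first track has $o_0=1$ and $\Lambda\ge2$, then

$$\operatorname{avg}(\mathsf D_{u_j}f)^2\gtrsim\Gamma_P^2\,T_k/N_1.$$

*Proof.* Assume $b>0$, since otherwise $T_k=0$. Put $\gamma=\Gamma_Pe^{-C_2\nu}b\Lambda$. It suffices to obtain the lower bound $\gamma^2/N_1$, up to a constant.

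First suppose $S\ge2S_0$. The two terms of $E^{\rm run}$ have derivatives of the same sign in each coordinate. Their root mean square is at least $2C_3\sqrt{S-4}$. The contribution of $F$ is bounded independently of $C_3$. A large $C_3$ settles this case.

Now suppose $S<2S_0$, so $\hat u=u$. Put $\vartheta=2C_3h'(S)$. The term $C_3h(S)$ contributes $-\vartheta\sigma_j\sigma'(u_j)$ to $-\mathsf D_{u_j}f$. All other contributions are nonnegative, by (M) and Lemma 9(ii).

Since $b>0$, we have $q<9/10$. So there is a first index $j$ with $u_j<3$ or $\ell_j>1/2$. It satisfies $o_{j-1}\ge1/2$. If $u_j<3$, then

$$-\mathsf D_{u_j}f\ge\gamma|\omega'(u_j)|+2(-u_j-1)_+-2\vartheta.$$

If $u_j\ge3$ and $\ell_j>1/2$, then $b\ge2/5$. With $\alpha$ fixed, $N_1\partial_{u_j}g\ge\sigma_j/2$. Since $\Lambda-1\ge\Lambda/2$,

$$-\mathsf D_{u_j}f\ge(\gamma/10-\vartheta)\sigma_j.$$

By (5), there is a constant $c_1>0$, independent of $S_0,C_2,\rho,C_3$, such that $\vartheta\le c_1\gamma$ implies $|\mathsf D_{u_j}f|\gtrsim\gamma$.

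It remains to treat $\vartheta>c_1\gamma$, which forces $S>S_0$. Consider all coordinates with $|u_j|\ge4$. If $u_j\le-4$, then $|\mathsf D_{u_j}f|\ge\vartheta\sigma_j$. If $u_j\ge4$, then $F$ depends on $u_j$ only through $\sigma_j$, and

$$\mathsf D_{u_j}f\ge\vartheta\sigma_j-C_4\gamma\,(1+d_j+\sigma_j\ell_j).$$

Here $C_4$ is also independent of $S_0,C_2,\rho,C_3$. The other coordinates contribute at most 9 to $S$. Since $\Lambda\ge2$ means $g\le\log500$, the triangle inequality gives

$$\big(\operatorname{avg}(\mathsf D_{u_j}f)^2\big)^{1/2}\ge\gamma\Big(c_1\sqrt{S_0-9}-C_4\big(1+2\sqrt{\log500}\big)\Big).$$

Choose $S_0>9$ so that the right side is at least $\gamma$. ∎

**Lemma 12.** At each point with $P+Q>0$, at least one of the following holds:

(a) $\lambda P\lesssim N_1\|\nabla_1f\|^2$;

(b) $P\le12Q$ and $P\le\bar Q/40$.

*Proof.* Let $k_*$ be the first level with $\nu_{k_*}<1$. Every earlier first track has $o_0=1$ and $g=0$, so Lemma 11 applies to it. If there is no such $k_*$, summing and using (8) gives (a).

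Otherwise, level $k_*$ has $o_0=1$ and $T_{k_*}\gtrsim1$. All later levels together contribute at most $\rho^{2k_*}$ to $P$. If $\Lambda_{k_*}\ge2$, Lemma 11 again gives (a).

Suppose $\Lambda_{k_*}<2$, so $T_{k_*}<2$. If the earlier levels contribute at least $\rho^{2k_*}$ to $P$, they carry at least $P/4$, and (a) holds. Otherwise $P\le4\rho^{2k_*}$.

In this last case $g_{k_*}>0$, so $\alpha_{k_*}>0$ and hence $q'_{k_*}<1/5$. The second track at this level therefore has $\chi(5q'_{k_*})=0$ and $b'\ge3/5$. Consequently,

$$Q\ge\tfrac9{25}\rho^{2k_*},\qquad\bar Q\ge\tfrac9{25}\cdot501\,\rho^{2k_*}.$$

These give (b). ∎

### D.5 Both PŁ inequalities

Since $F\ge-Q\ge-\bar Q$, the quantity $-\bar Q(y)-E_y(y)$ is a lower bound on $f(\cdot;y)$. The excess of $f$ over it is $F+\bar Q+E_x$. We first show that

$$F+\bar Q=\lambda(P+Q)+(\bar Q-Q)\lesssim N_1\|\nabla_1f\|^2.\tag{9}$$

Recall that $\bar Q\lesssim Q$, so (9) is trivial if $P=Q=0$. Otherwise, the mirror image of Lemma 10 and (8) give

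$$(1-\lambda)(\bar Q-Q)\lesssim N_1\|\nabla_1f\|^2.\tag{10}$$

This settles $\lambda=0$. If $\lambda>0$, then $P+Q\le20P$, and we use Lemma 12.

- In case (a), $\lambda(P+Q)+\lambda(\bar Q-Q)\lesssim\lambda P$. Together with (10), this gives (9).
- In case (b), $t\le12/13<19/20$, so $1-\lambda\gtrsim1$. Also $P+Q\le\bar Q/2$, so $F+\bar Q\le2(\bar Q-Q)$. Again (10) gives (9).

It remains to bound $E_x$. Its key penalties are covered by the mirror image of Lemma 10.

For the runner penalties, use $h(S)\lesssim Sh'(S)^2$ and $\operatorname{avg}(\sigma\sigma')(u_j)^2\ge S-4$. These give $E_x^{\rm run}\lesssim\|\nabla E_x^{\rm run}\|^2$. The function $F+\bar Q$ is nonnegative and $O(1)$-smooth in $x$, so

$$E_x^{\rm run}\lesssim\|\nabla_1f\|^2+\|\nabla_1F\|^2\lesssim\|\nabla_1f\|^2+F+\bar Q.$$

Thus every $f(\cdot;y)$ is $\Omega(1/N_1)$-PŁ. By symmetry, every $-f(x;\cdot)$ is $\Omega(1/N_2)$-PŁ, and

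$$\Phi=\bar P+E_x.$$

We have $\Phi^*=0$: set every runner coordinate of $x$ to 4, and its other variables to zero. At the origin, $V\le2\bar P+\bar Q=O(1)$.

### D.6 Proof of Theorem 2

Put

$$J_1=\min\Big\{\frac{N_1}{10}\Big\lceil\frac{m_2}3\Big\rceil,\ \frac{N_2}{10}\Big\lceil\frac{m_1}3\Big\rceil\Big\}\gtrsim\frac{N_1N_2}{\sqrt n}.$$

In each track at level $k$, assign ranks by (7) with $J_1$ in place of $J$, and add $(k-1)J_1$. The depth is $J=HJ_1$. Choose $\tau$ so that dormant scalars have unscaled absolute value below $1/2$.

Consider a point as in (T2), for some $r\in((k-1)J_1,kJ_1]$. In each level-$k$ track, write $r-(k-1)J_1=(j-1)m'+p$ with $p\in[m']$. Then $j\le N/10$. The scalars of all later gates and all later levels are dormant.

Hence both tracks have progress at most $1/10$ at level $k$, and zero progress at later levels. On these levels $\alpha=1$, and all later levels have $o_0=0$.

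At gate $j$, Lemma 5(iv) gives $v_j=0$. Thus $\ell_j=1$ and $o_j=0$. Every dormant gate has zero demand, zero $\chi(\hat u)$, and key term $\frac12\|K\|^2$. The quantity $S$ and the remaining penalties are locally independent of dormant scalars. This proves (T2).

If the scalars of rank $J$ are dormant, then $q_H\le1/10$, so $\Phi\ge\bar P\ge\rho^{2H}$. For $\varepsilon^2\le\Delta/C$, we can therefore take $H=\Theta(\log(\Delta/\varepsilon^2))$. Propositions 6 and 7 give a lower bound of

$$J\lceil n/25\rceil\gtrsim\sqrt n\,N_1N_2\log(\Delta/\varepsilon^2).$$

If $\min\{\kappa_1,\kappa_2\}$ exceeds a large constant times $\sqrt n$, choose $N_1,N_2$ to be small constant multiples of $\kappa_1,\kappa_2$, rounded to multiples of 10. This gives the claimed bound.

For larger $n$, use this construction with $n'=\Theta(\min\{\kappa_1,\kappa_2\}^2)\le n$ components, smoothness $L/2$, and the same PŁ constants. Repeat each component $\lfloor n/n'\rfloor$ times, multiply the copies by $n/(n'\lfloor n/n'\rfloor)\le2$, and pad with zero functions. The average is unchanged, and each new query can be simulated by at most one old query. Combining this with the $\Omega(n)$ bound of B.4 completes the proof. ∎
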